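# Distance Concentration in Monotone Latent Variable Models: A Cube-Root Law and Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

Durrant and Kabán showed that a fixed number of latent factors, acting linearly, keeps Euclidean distances from concentrating unless noise dominates. We determine how much of this protection survives when every feature is an arbitrary non-decreasing function of $L$ independent factors. We consider noiseless data, a query drawn from the data distribution, and any fixed $\ell_p$ distance with $1\le p<\infty$. Over all such models, with any number of features, the least possible relative variance is $\exp(-\Theta(L^{1/3}))$. The largest sample that can be exactly equidistant from the query with a given probability $\alpha$ has size $\exp(\Theta(L^{1/3}))$ when $\sqrt2-1<\alpha<1$, but $\exp(\Theta(\sqrt L))$ when $0<\alpha<1/e$. For fair binary factors we find the exact leading constant in the exponent, both for the relative variance and for ties that occur with probability tending to one. For the Euclidean distance with additive i.i.d. noise, fixed $L$ and bounded kurtosis, we deduce that the signal-to-noise criterion known for linear models holds for all monotone ones.

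*Key words:* distance concentration, nearest neighbour, non-linear latent variable models, increasing events.

## 1 Introduction

Beyer et al. [4] showed that when the relative variance of a distance tends to zero, the nearest and the farthest point of a fixed-size sample become almost equally far from the query. Durrant and Kabán [9] took up the converse question and traced the absence of this phenomenon to latent structure. In a non-degenerate linear model with a fixed number $L$ of factors, they found that the Euclidean relative variance stays away from zero provided that the factors contribute a fixed share of the total variance. They also remarked that their framework should apply to non-linear models, which they did not analyse.

The remark matters because features seldom respond linearly to their causes. They saturate, cross thresholds, or appear only when several causes coincide. Some restriction is needed, however, since arbitrary functions of a single factor can produce any distribution at all. A standard restriction in latent variable modelling is monotonicity [13]: raising a factor never lowers a feature. Linear models with non-negative loadings have this property. So do generative networks of any depth with non-negative weights and non-decreasing activations.

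Existing results do not say how strongly distances can concentrate in this class. The analyses in [6,10,17] concern independent coordinates. Sansford et al. [15] allow non-linear latent structure and show that observed distances approximate those of a latent kernel, but those distances may themselves be concentrated. Lakshman et al. [14] bound the relative variance of sparse embeddings from below, under an assumption on how the embeddings overlap. For linear models a rank argument gives the lower bound $1/L$, but monotone functions of even one factor can span a space of any dimension. We know of no earlier bound for monotone models in terms of $L$ alone.

In this paper we prove such a bound and construct examples that match it. Take independent factors, no noise, a query from the data distribution and a fixed $\ell_p$ distance with $1\le p<\infty$. The relative variance is then at least $\exp(-(0.987+o(1))L^{1/3})$. For fair binary factors the exact constant is $(2\ln^42)^{1/3}\approx0.773$.

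We also treat the ratio of the farthest to the nearest distance directly, without moment assumptions. With fair binary factors, $n$ points can be *exactly* equidistant from almost every query up to the threshold $\ln n\sim(\tfrac12\ln^42)^{1/3}L^{1/3}$. Beyond it, and as long as $\ln n=o(L/\ln^2L)$, we determine the least possible relative separation to first order in the exponent. Finally, if ties are required for less than a fraction $1/e$ of the queries, the cube root becomes a square root.

The cube root has a simple source. Ties among $n$ points force the distances to be carried by events of probability about $1/n$. Shifting all factors upwards by $\theta$ multiplies the probability of such an increasing event by at least about $n^\theta$. A sample of size $n$ contains points that look shifted by $\theta\approx\sqrt{\ln n/L}$, and these break the tie once $(\ln n)^{3/2}$ exceeds a constant times $\sqrt L$. Below that level, the growth can be cancelled exactly by features that switch off as the others switch on.

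## 2 Distance concentration in monotone models

A *monotone model* with $L$ factors and $m$ features is
$$x_i=f_i(y),\qquad i=1,\dots,m,\tag{1}$$
where $y=(y_1,\dots,y_L)$ has independent real coordinates and each $f_i$ is measurable and non-decreasing in every argument. We write $\mu$ for the law of $y$. The model is *binary* if the $y_l$ are fair bits. Thresholding at medians turns a binary model into a monotone model with any prescribed continuous factor laws, for instance Gaussian ones.

Fix $1\le p<\infty$ and put
$$D(y,z)=\sum_{i=1}^m|f_i(y)-f_i(z)|^p .$$
The query $y$ and the data $z_1,\dots,z_n$ are drawn independently from $\mu$. Let $DMIN$ and $DMAX$ be the least and the greatest of the distances $D(y,z_j)^{1/p}$. The query is *$\varepsilon$-tied* if
$$0<DMAX\le(1+\varepsilon)\,DMIN .$$
The *relative variance* is $RV=\mathrm{Var}[D(y,z_1)]/\mathrm E[D(y,z_1)]^2$. Whenever it appears we assume $0<\mathrm E[D^2]<\infty$.

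Limits are taken as $L\to\infty$ unless stated otherwise. The model, $m$, $n$ and $\varepsilon$ may all depend on $L$. Set
$$\kappa_0=\frac{\ln^22}{\sqrt2},\qquad \kappa_1=\frac{\ln2}{\sqrt2},\qquad \beta(\alpha)=\alpha-\frac{(1-\alpha)^2}{2\alpha}.$$
Throughout, $\kappa=\kappa_0$ for binary models and $\kappa=\kappa_1$ for general ones. The function $\beta$ is increasing, with $\beta(\sqrt2-1)=0$ and $\beta(1)=1$.

**Theorem 1 (Relative separation).** *Fix $\alpha\in(0,1]$. Assume $\ln n/\ln L\to\infty$ and $\ln n=o(L/\ln^2L)$. Suppose that in a sequence of monotone models the query is $\varepsilon$-tied with probability at least $\alpha-o(1)$.*

*(a) If $\alpha>\sqrt2-1$, then*
$$\varepsilon+\frac1n\ \ge\ \exp\left(-\Big(\kappa\log_2\frac{2}{\beta(\alpha)}+o(1)\Big)\sqrt{\frac{L}{\ln n}}\right).$$
*In particular, the constant is $\kappa$ when $\alpha=1$.*

*(b) For every $\alpha$, we have $\varepsilon+1/n\ge\exp(-(16+o(1))\sqrt L/\alpha)$.*

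**Theorem 2 (Relative variance).** *Every monotone model satisfies*
$$RV\ \ge\ \exp\big(-(1+o(1))(4\kappa^2L)^{1/3}\big),$$
*where the $o(1)$ depends only on $L$ and $p$.*

We do not obtain Theorem 1 from Theorem 2 through the converse theorem of [9]. That theorem is not quantitative, and the last step of its proof needs uniform integrability. For example, let $D$ equal $m$ with probability $m^{-2}$ and otherwise $1\pm2/m$ with equal probabilities. With probability tending to one, a sample of size $m$ brackets the mean and has vanishing relative separation, yet $RV\to1$. Instead, both theorems will follow from Proposition 1 below.

### 2.1 Three facts about increasing events

In this subsection the factors have finite supports. We order the product of the supports coordinatewise. An *up-set* is a set that contains every point lying above one of its members. For $0\le\theta\le1/2$, let $\mu_\theta$ be the product measure defined by
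$$\mu_\theta(y_l\ge s)=\mu(y_l\ge s)^{1-\theta}.$$

The inequality $\mu_\theta(A)\ge\mu(A)^{1-\theta}$ for up-sets is classical; see [12, Theorem 2.38] for the binary case. It is not enough here, because all the growth could occur on a few extreme outliers. The first lemma excludes this.

**Lemma 1.** *Let $U$ be a non-negative linear combination of indicators of up-sets, each of measure at most $q$. Let $h>0$ and $1<K<1/q$, and suppose that $\theta=\ln K/\ln(1/(Kq))$ is at most $1/2$. Then*
$$K\,\mathrm E_\mu\big[U\,\mathbf 1_{U\le h}\big]\ \le\ h+2KhL\sqrt{\mu_\theta(U>h)} .$$

The second lemma is a standard change of measure. Put $\sigma=\ln2$ for fair bits and $\sigma=1$ in general, so that $\kappa=\sigma\ln2/\sqrt2$.

**Lemma 2.** *Fix $\gamma>0$ and let $\theta\to0$. For every non-empty set $T$,*
$$\ln\mu_\theta(T)\le\frac{\gamma}{1+\gamma}\Big(\ln\mu(T)+(1+\gamma+o(1))\frac{\sigma^2\theta^2L}{2}\Big).$$

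Sets are *mutually incomparable* if no point of one is comparable with, or equal to, a point of another. Part (a) of the third lemma is a direct consequence of Gladkov's inequality [11], which is also where the constant $\sqrt2-1$ comes from.

**Lemma 3.** *Let $C_1,\dots,C_k$ be mutually incomparable sets of total measure $c>0$.*

*(a) One of them has measure at least $\beta(c)$.*

*(b) For $0<\lambda<1$, those of measure less than $\lambda$ have total measure at most $4\sqrt L/\ln(1/\lambda)+\sqrt\lambda$.*

The three lemmas are proved in the Appendix.

### 2.2 The main estimate

**Proposition 1.** *Consider a sequence of monotone models with finitely supported factors, in which every support point of $\mu$ has mass at least $e^{-L^3}$. Fix $\alpha\in(0,1]$. Let $\eta\to0$, and let $\tau,\delta>0$ tend to zero faster than every power of $1/L$. Suppose that there are a set $G$ with $\mu(G)\ge\alpha-o(1)$ and numbers $d(y)>0$ such that, for every $y\in G$,*
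$$\mathrm E_z\min\Big(1,\Big|\frac{D(y,z)}{d(y)}-1\Big|\Big)\le\tau,\qquad P_z\big[D(y,z)>(1+\eta)d(y)\big]\le\delta.\tag{2}$$
*Then $\ln(1/\tau)\le(16+o(1))\sqrt L/\alpha$. If $\alpha>\sqrt2-1$, then moreover, with $b=\beta(\alpha)$,*
$$\ln(1/\tau)\sqrt{\ln(1/\delta)}\ \le\ \big(\kappa\log_2(2/b)+o(1)\big)\sqrt L.\tag{3}$$

**Proof.** *Step 1: a common scale.* Call $(y,z)\in G\times G$ bad if $D(y,z)/d(y)$ or $D(y,z)/d(z)$ differs from $1$ by more than $\sqrt\tau$. By (2), the bad pairs have measure at most $2\sqrt\tau$. So for some $y_0\in G$, the bad partners of $y_0$ have measure $o(1)$. Remove them from $G$ and rescale the features so that $d(y_0)=1$. Now $d(y)=1+o(1)$ uniformly on $G$.

*Step 2: clusters of queries.* Given $y,y'$, define
$$\varphi_i(s)=|s-f_i(y)|^p-|s-f_i(y')|^p .$$
By convexity, $\varphi_i$ is non-decreasing if $f_i(y)\le f_i(y')$, and non-increasing otherwise. With $z,z'$ independent of law $\mu$, put
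$$\rho(y,y')=\mathrm E\min\Big(1,\sum_i\big|\varphi_i(f_i(z))-\varphi_i(f_i(z'))\big|\Big).$$
The functions $\varphi_i$ add along paths $y,y',y''$, so $\rho$ satisfies the triangle inequality.

Suppose $y,y'\in G$ are comparable. If $z$ and $z'$ differ in a single coordinate, all the differences $\varphi_i(f_i(z))-\varphi_i(f_i(z'))$ have the same sign. Their absolute values therefore sum to
$$|D(y,z)-D(y',z)-D(y,z')+D(y',z')| .$$
For independent $z,z'$, pass from one to the other a coordinate at a time. Every intermediate point has law $\mu$. Also $\mathrm E_z\min(1,|D(y,z)-d(y)|)\le2\tau$ on $G$. Hence
$$\rho(y,y')\le8L\tau\quad\text{for comparable }y,y'\in G.\tag{4}$$

Join comparable points of $G$ by edges and apply the ball-growing procedure of [1]. Pick a vertex, and let $B_j$ be the ball of radius $j$ around it in the current graph. Take the least $j\ge0$ with $\mu(B_{j+1})\le(1+1/L)\mu(B_j)$. Since $\mu(B_0)\ge e^{-L^3}$, we have $j\le2L^4$. Declare $B_j$ a *cluster*, delete $B_{j+1}$, and repeat.

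The clusters are mutually incomparable, and their total measure is at least $\mu(G)/(1+1/L)\ge\alpha-o(1)$. By (4), any two points of one cluster satisfy
$$\rho(y,y')\le\tau':=32L^5\tau .$$
Put $q=L^7\tau$, so that $\ln(1/q)\sim\ln(1/\tau)$. Call a cluster *large* if its measure is at least $q^{1/4}$. Steps 3–5 prove the following.

> **Claim.** If the large clusters have total measure at least $b-o(1)$ for a constant $b\in(0,1]$, then (3) holds with this $b$.

The Claim implies the proposition. If $\alpha>\sqrt2-1$, Lemma 3(a) allows $b=\beta(\alpha)$. For the other assertion, suppose that $\ln(1/\tau)\ge c\sqrt L/\alpha$ along a subsequence, with $c>16$. Lemma 3(b) with $\lambda=q^{1/4}$ then allows $b=\alpha(1-16/c)$. So (3) gives $\ln(1/\tau)=o(\sqrt L)$, a contradiction.

*Step 3: distances are carried by rare values.* Let $s_i^+$ be the largest number with $\mu(f_i\ge s_i^+)\ge q$, and $s_i^-$ the smallest with $\mu(f_i\le s_i^-)\ge q$. The interval $I_i=[s_i^-,s_i^+]$ contains a median of $f_i$. Each of the events $f_i>s_i^+$ and $f_i<s_i^-$ has probability less than $q$. Define
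$$r_i(y)=\mathrm{dist}(f_i(y),I_i),\qquad N(y)=\sum_ir_i(y)^p,\qquad Q(y,z)=\sum_{i:\,r_i(z)>0}r_i(y)^p .$$
For every $y$,
$$\mathrm E_zQ(y,z)\le2qN(y).\tag{5}$$

Fix $y,y'$ in one cluster and set $W_i=|\varphi_i(s_i^+)-\varphi_i(s_i^-)|$. The function $\varphi_i$ changes by at least $W_i/2$ between the median and one endpoint of $I_i$. As it is monotone,
$$X_i:=|\varphi_i(f_i(z))-\varphi_i(f_i(z'))|\ge W_i/2$$
with probability at least $q/2$. The event $\sum_iX_i\ge1$ has probability at most $\tau'$. Integrating over its complement gives
$$\tau'\ge\sum_i\frac{W_i}2\Big(\frac q2-\tau'\Big),\qquad\text{so}\qquad\sum_iW_i=O(L^{-2}).\tag{6}$$

Let $c$ and $c'$ be the points of $I_i$ nearest to $f_i(y)$ and $f_i(y')$. Since $|c-f_i(y')|\ge r_i(y')$,
$$W_i\ge\varphi_i(c')-\varphi_i(c)\ge|c'-f_i(y)|^p-r_i(y)^p .$$
Thus
$$|f_i(y)-f_i(y')|\le r_i(y')+\big(r_i(y)^p+W_i\big)^{1/p},$$
and the same holds with $y$ and $y'$ exchanged. It follows that $|f_i(y)-f_i(y')|^p\le r_i(y)^p+r_i(y')^p+W_i$ if one of $r_i(y),r_i(y')$ vanishes. Otherwise this inequality holds with an extra factor $2^p$. Summing over $i$ and using (6),
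$$D(y,y')\le N(y)+N(y')+2^p\big(Q(y,y')+Q(y',y)\big)+o(1).\tag{7}$$

Fix $\gamma\in(0,1/2)$, and let $S$ be the part of a given cluster where $N<1/2-\gamma$. Suppose $\mu(S)\ge q^{1/3}$, and draw $y,y'$ independently from $\mu$ conditioned on $S$. By (5) and (7), $\mathrm E[D(y,y')]\le1-2\gamma+o(1)$. By (2), however, $D(y,y')\ge(1-\sqrt\tau)d(y)$ with probability at least $1-\sqrt\tau/q^{1/3}=1-o(1)$. This is a contradiction for large $L$, so $\mu(S)<q^{1/3}$ in every cluster.

There are at most $q^{-1/4}$ large clusters. Hence the set
$$G^*=\{y\in G:N(y)\ge1/2-\gamma\}$$
has measure at least $b-o(1)$.

*Step 4: $N$ is very rarely much above $1/2$.* We have $|f_i(y)-f_i(z)|\ge|r_i(y)-r_i(z)|$. Apply Minkowski's inequality on the features with $r_i(y)>0$ and add the remaining features. For all $y,z$ this gives
$$D(y,z)\ge\big(N(y)^{1/p}-Q(z,y)^{1/p}\big)_+^p+N(z)-Q(z,y).\tag{8}$$

Let $h=1/2+3\gamma$ and fix $z$ with $N(z)>h$. By (5), $Q(z,y)\le\sqrt q\,N(z)$ for all $y$ outside a set of measure $2\sqrt q$. Take such a $y$ in $G^*$. If $N(z)\le2$, then (8) gives $D(y,z)\ge1+2\gamma-o(1)$. If $N(z)>2$, it gives $D(y,z)\ge2-o(1)$. In both cases $D(y,z)>(1+\eta)d(y)$ for large $L$. Fubini's theorem and (2) yield
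$$\mu(N>h)\le\frac{\delta}{b-o(1)}.\tag{9}$$

*Step 5: growth.* Write $N=U+V$, where
$$U=\sum_i(f_i-s_i^+)_+^p,\qquad V=\sum_i(s_i^--f_i)_+^p .$$
By Steps 3 and 4,
$$\mathrm E[U\mathbf 1_{U\le h}]+\mathrm E[V\mathbf 1_{V\le h}]\ge\mathrm E[N\mathbf 1_{N\le h}]\ge(1/2-\gamma)b-o(1).$$
Reversing all factors and all features exchanges $U$ and $V$, so we may assume that the first term is the larger.

The function $U$ is a non-negative combination of indicators of the up-sets $\{f_i\ge s\}$ with $s>s_i^+$. Each of these has measure less than $q$. Apply Lemma 1 with
$$K=\frac2b\cdot\frac{1+7\gamma}{1-2\gamma},\qquad\theta\sim\frac{\ln K}{\ln(1/\tau)} .$$
Its left side is at least $h+\gamma/2-o(1)$. Hence $\mu_\theta(U>h)$ is at least a positive constant times $L^{-2}$.

Suppose $\sigma^2\theta^2L/2\le(1-\gamma)\ln(1/\delta)$ along a subsequence. Then (9) and Lemma 2 give
$$\mu_\theta(U>h)\le\delta^{\gamma^3/(1+\gamma)-o(1)},$$
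which is smaller than every power of $1/L$. So the reverse inequality holds for all large $L$, and
$$\ln(1/\tau)\sqrt{2(1-\gamma)\ln(1/\delta)}\le(\sigma\ln K+o(1))\sqrt L .$$
Letting $\gamma\to0$ proves the Claim. ∎

### 2.3 Proofs of Theorems 1 and 2

Binary models already satisfy the finiteness assumption of Proposition 1. For a general model, replace the law of each factor by the empirical law of $R=\lceil e^{3L}\rceil$ independent draws. Every support point then has mass at least $R^{-L}\ge e^{-L^3}$ for large $L$.

If $k$ points are sampled from the new model, they use distinct draws in every coordinate except with probability at most $L\binom k2/R$. On that event, averaging over the draws, they are independent with the original law. So the expectation of any $[0,1]$-valued statistic of $k$ points changes on average by at most $L\binom k2/R$. We may therefore fix the draws so that it moves by at most this amount in the unfavourable direction.

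**Proof of Theorem 1.** Suppose that one of the bounds fails by a fixed margin in its constant along a subsequence. There $\varepsilon+1/n$ is smaller than every power of $1/L$, because $\ln n=o(L/\ln^2L)$. Since $n\le e^L$, the reduction above lowers the probability of a tie by only $o(1)$.

Let $G$ consist of the queries whose conditional probability of being $\varepsilon$-tied is at least $1/L$. Then $\mu(G)\ge\alpha-o(1)$. For $y\in G$, fix a value of $z_1$ for which this conditional probability is still at least $1/L$, and put $d(y)=D(y,z_1)>0$. With $\eta=(1+\varepsilon)^p-1$,
$$P_z\big[\,|D(y,z)/d(y)-1|\le\eta\,\big]^{n-1}\ge1/L .$$
So (2) holds with $\delta=\ln L/(n-1)$ and $\tau=\eta+\delta$. Here $\ln(1/\delta)\sim\ln n$ and $\ln(1/\tau)\ge(1-o(1))\ln\frac1{\varepsilon+1/n}$. Proposition 1 now contradicts the assumed failure. ∎

**Proof of Theorem 2.** Suppose $RV\le\exp(-(1+c)(4\kappa^2L)^{1/3})$ along a sequence, with $c>0$. Scale so that $\mathrm E[D]=1$. After the reduction,
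$$\mathrm E\big[\min(1,|D-1|)^2\big]\le v:=RV+Le^{-3L}.$$
Let $G$ be the set of $y$ for which the conditional expectation is at most $Lv$. Then $\mu(G)\ge1-1/L$. Moreover, (2) holds with $d=1$, $\tau=\sqrt{Lv}$, $\eta=1/L$ and $\delta=L^3v$. By (3) with $b=1$,
$$\tfrac12\big(\ln(1/v)\big)^{3/2}\le(\kappa+o(1))\sqrt L,$$
a contradiction. ∎

### 2.4 Can the assumptions be dropped?

Without monotonicity, one factor uniform on $\{1,\dots,m\}$ and the features $\mathbf 1[y_1=i]$ give $RV=1/(m-1)$. Without independence, the same data arise from two factors, $y_1$ and $y_2=-y_1$, and the monotone features $\mathbf 1[y_1\ge i,\ y_2\ge-i]$. In neither case is there any bound in terms of $L$.

If each feature may choose its own direction for each factor, the indicators of the points of $\{0,1\}^L$ are allowed, and they give $RV=1/(2^L-1)$. The same value arises for $x=y$ on the cube under the maximum norm. So the cube-root law also needs a common orientation and a finite $p$.

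## 3 Examples: Models that attain the bounds

In this section we identify $y\in\{0,1\}^L$ with a subset of $\{1,\dots,L\}$. Given sets $A_1,\dots,A_M$ of size $w$, let $S(y)$ count the indices $j$ with $A_j\subseteq y$. If the sets are chosen independently and uniformly, then $S(y)$ is binomial with parameters $M$ and $\pi(|y|)$, where
$$\Big(\frac{k-w}{L}\Big)_+^w\le\pi(k):=\binom kw\Big/\binom Lw\le\Big(\frac kL\Big)^w.\tag{10}$$
Random families of this kind were used by Talagrand [16].

### 3.1 Ties for almost all queries

**Theorem 3.** *Each of the following holds for a suitable sequence of binary models.*

*(a) If $n\to\infty$ and $\ln n=o(L)$, the query is $\varepsilon$-tied with probability $1-o(1)$, where*
$$\varepsilon=\exp\big(-(\kappa_0-o(1))\sqrt{L/\ln n}\big).$$

*(b) If $\ln n\le c(\kappa_0^2L)^{1/3}$ for a fixed $c\in(0,1)$, the query is $0$-tied with probability $1-o(1)$.*

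*(c) With $r=(4\kappa_0^2L)^{1/3}$, we have $RV\le e^{-(1-o(1))r}$ and $m=e^{(1+o(1))r}$.*

**Proof.** We first build a monotone map that sends all the middle layers of the cube into the unit sphere.

Let $t$ satisfy $t/\sqrt L\to\infty$ and $t=o(L)$. The *band* is the set of $y$ with $\big||y|-L/2\big|<t$. Put $g=(\ln2)/t$, and let $w<L/2-t$ be the largest integer with
$$\frac{w}{L/2-t-w}+\frac3{L^2}\le g.\tag{11}$$
Then $w\sim L\ln2/(2t)$, so $w\to\infty$ and $w=o(\sqrt L)$. By (10), $\pi(|y|)\ge2^{-w}/3$ on the band for large $L$.

For any $M\ge L^62^w$, the sets $A_j$ can be chosen so that
$$\Big|\frac{S(y)}{M\pi(|y|)}-1\Big|\le\frac1{L^2}\ \text{ on the band},\qquad S(y)\le2M\pi(|y|)+L\ \text{ everywhere}.\tag{12}$$
Indeed, for a given $y$, Chernoff's bound shows that these fail with probability at most $2e^{-L^2/9}$ and $e^{-L}$ respectively. There are only $2^L$ points $y$.

Define $u:(-t,t)\to(0,1)$ by $u(s)=e^{gs}/2$ for $s\ge0$ and $u(s)+u(-s)=1$. Then
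$$u'=g\max(u,1-u)\ge gu .$$
On the band put
$$\psi(y)=\frac{u(|y|-L/2)}{S(y)} .$$
Adding one element to $y$, within the band, multiplies the numerator by at least $e^g$. It multiplies the denominator by at most $e^g$, by (11), (12) and the identity $\pi(k+1)/\pi(k)=1+w/(k+1-w)$. Thus $\psi$ is non-decreasing on the band.

Extend $\psi$ by $0$ below the band and by its maximum above the band. It remains non-decreasing, and $\psi\le4\cdot2^w/M$. The model has the $m=2M$ non-decreasing features
$$f_j(y)=\psi(y)^{1/p}\,\mathbf 1[A_j\subseteq y],\qquad f_{M+j}(y)=-f_j(y^c),\qquad j=1,\dots,M.$$
For $y$ in the band and $s=|y|-L/2$,
$$\sum_i|f_i(y)|^p=u(s)+u(-s)=1 .$$
Each feature has a constant sign. So for $y,z$ in the band, $D(y,z)$ falls short of $2$ only through features that are non-zero at both points:
$$0\le2-D(y,z)\le\frac{8\cdot2^w}{M}\big(S(y\cap z)+S(y^c\cap z^c)\big).\tag{13}$$

Call $(y,z)$ *regular* if both points are in the band and $|y\cap z|,\,|y^c\cap z^c|<L/4+t$. By Hoeffding's inequality, a random pair is irregular with probability at most $6e^{-2t^2/L}$. If $M=L^64^w$, then (10), (12) and (13) show that every regular pair satisfies
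$$0\le2-D(y,z)\le32\Big(\frac12+\frac{2t}L\Big)^w+\frac{16}{L^52^w}=2^{-(1-o(1))w}.\tag{14}$$

(a) Take $M=L^64^w$ and $2t^2/L=\ln n+\sqrt{\ln n}$. All $n$ pairs $(y,z_j)$ are regular with probability $1-o(1)$. Since $w\ln2\sim\kappa_0\sqrt{L/\ln n}$, the assertion follows from (14).

(b) It suffices to treat the largest allowed $n$. Take $t$ as in (a), but now $M=L^62^w$. Then $w\ln2\sim c^{-3/2}\ln n$, so
$$\mathrm E\sum_{j=1}^n\big(S(y\cap z_j)+S(y^c\cap z_j^c)\big)=2nM4^{-w}=2nL^62^{-w}\to0 .$$
By (13), with probability $1-o(1)$ every $D(y,z_j)$ equals $2$.

(c) Take $M=L^64^w$ and $2t^2/L=r$. Then $w\ln2\sim r/2$, which gives the value of $m$. By (14), regular pairs contribute at most $e^{-(1-o(1))r}$ to $\mathrm E[(D-2)^2]$.

For every $y$, (10), (12) and $2w/L\le g$ give
$$\sum_i|f_i(y)|^p\le16\exp\big(g\,\big||y|-L/2\big|\big)+1 .$$
Since $g^2L\to0$, every fixed moment of the right side is bounded, and hence so is every fixed moment of $D$. By Hölder's inequality, irregular pairs contribute $O(e^{-(1-1/k)r})$ for each fixed $k$. Therefore $\mathrm E[(D-2)^2]\le e^{-(1-o(1))r}$, which proves (c). ∎

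Theorems 2 and 3(c) show that the infimum of $RV$ over binary models is
$$\exp\big(-(1+o(1))(2L\ln^42)^{1/3}\big).$$

Theorems 1(a) and 3(a,b) likewise settle ties of probability tending to one in binary models. If $\ln n$ is below $(\kappa_0^2L)^{1/3}\approx0.487L^{1/3}$ by a fixed factor, the relative separation can be exactly zero. If $\ln n$ exceeds this threshold by a fixed factor and is $o(L/\ln^2L)$, the term $1/n$ in Theorem 1(a) is negligible. The least attainable relative separation is then
$$\exp\big(-(\kappa_0+o(1))\sqrt{L/\ln n}\big).$$

### 3.2 Ties for a minority of queries

Some lower bound on $\alpha$ is necessary in Theorem 1(a). To show this we use the freedom to assign values according to the unique set $A_j$ contained in $y$. This device comes from lower bounds for monotonicity testing [3,8]. The constant $1/e$ is also familiar from constructions of mutually incomparable families [2].

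**Theorem 4.** *For every $\alpha<1/e$ there is $c'>0$ such that, for all large $L$, some binary model makes the query $0$-tied with probability at least $\alpha$ for every $n\le e^{c'\sqrt L}$.*

**Proof.** Take $w=\lfloor c\sqrt L\rfloor$ with $c>0$ small, and choose $M=2^w$ random sets $A_j$. With probability at least $1-2e^{-2/c}$ we have $\big||y|-L/2\big|\le\sqrt{L/c}$. For such $y$, (10) gives $M\pi=e^{O(\sqrt c)}$, where $\pi=\pi(|y|)$. The probability that $S(y)=1$ is then
$$M\pi(1-\pi)^{M-1}\ge1/e-O(\sqrt c)-o(1).$$
So we may fix $c$, and then the sets, with $\mu(S=1)$ exceeding $\alpha$ by a positive constant.

Take a Hadamard matrix of order $2M$ whose first row is the all-ones vector $\mathbf 1$, and let $v_1,\dots,v_M$ be distinct other rows. Define
$$x(y)=\begin{cases}-\mathbf 1&\text{if }S(y)=0,\\ v_j&\text{if }S(y)=1\text{ and }A_j\subseteq y,\\ \mathbf 1&\text{if }S(y)\ge2.\end{cases}$$
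This model is monotone. If $x(y)=v_j$ and $A_j\not\subseteq z$, then $x(z)$ differs from $x(y)$ in exactly $M$ coordinates. So a query with $S(y)=1$ is $0$-tied with probability at least $1-n2^{-w}$. This is $1-o(1)$ for $n\le2^{w/2}$. ∎

## 4 Implications

### 4.1 How many points can be tied?

**Corollary 1.** *Let $n_\alpha(L)$ be the largest $n$ for which some monotone model with $L$ factors makes the query $0$-tied with probability at least $\alpha$. For fixed $\alpha$,*
$$\ln n_\alpha(L)=\begin{cases}\Theta(L^{1/2})&\text{if }0<\alpha<1/e,\\ \Theta(L^{1/3})&\text{if }\sqrt2-1<\alpha<1.\end{cases}$$
*Moreover, there is $C=C(p)$ with the following property. In every monotone model, for all $L$ and $m$, if $n\ge e^{CL^{1/3}}$ and $\varepsilon\le e^{-CL^{1/3}}$, then the query is $\varepsilon$-tied with probability less than $1/2$.*

**Proof.** The lower bounds on $n_\alpha$ are Theorems 4 and 3(b). A tie persists when data points are discarded. So for the upper bounds it suffices to apply Theorem 1(b) with $n=\lceil e^{C\sqrt L}\rceil$ and Theorem 1(a) with $n=\lceil e^{CL^{1/3}}\rceil$, for a large constant $C$.

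The second application, with $\alpha=1/2$, proves the last assertion for large $L$. Adding unused factors and enlarging $C$ covers the remaining values of $L$. ∎

### 4.2 Noise and irrelevant dimensions

Let $p=2$ and $x_i=f_i(y)+\xi_i$, where the $f_i$ form a monotone model and the $\xi_i$ are i.i.d. and independent of $y$. Assume finite fourth moments. Let $RV_m$ be the relative variance of the squared distance between two independent data points, and let
$$s_m=\frac{\sum_i\mathrm{Var}[f_i]}{\sum_i\mathrm{Var}[x_i]}$$
be the systematic share of the variance.

**Corollary 2.** *There is an absolute constant $C$ such that $RV_m\ge s_m^2\,e^{-CL^{1/3}}$ for all $L$ and $m$. If, in addition, $L$ is fixed and the non-constant $f_i$ and $\xi_i$ have uniformly bounded kurtosis, then as $m\to\infty$ we have $RV_m\to0$ if and only if $s_m\to0$.*

**Proof.** Put $F=\sum_i\mathrm{Var}[f_i]$ and $v=\mathrm{Var}[\xi_1]$. The squared distance has mean $2(F+mv)$. Its conditional mean given the two latent vectors is $D+2mv$, so its variance is at least $\mathrm{Var}[D]$. Since $\mathrm E[D]=2F$, the first assertion follows from Theorem 2, after adding unused factors if $L$ is small.

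For the second assertion, write the squared distance as $D+2\langle\Delta f,\Delta\xi\rangle+\|\Delta\xi\|^2$, where $\Delta$ denotes the difference between the two points. The three terms have variances $O(F^2)$, $16vF$ and $O(mv^2)$. Hence $RV_m=O(s_m^2+1/m)$. ∎

This is the counterpart, for monotone models, of condition (11) in [9].

### 4.3 Growing latent dimension

For $p=2$ and centred data with covariance $\Sigma$, expanding the squared distance gives
$$RV=\frac{2\mathrm{Var}[\|x\|^2]+4\,\mathrm{tr}(\Sigma^2)}{4(\mathrm{tr}\,\Sigma)^2}\ge\frac1{\mathrm{rank}\,\Sigma}.$$
So $RV\ge1/m$ for all data, and $RV\ge1/L$ for noiseless linear models. A noiseless linear model therefore needs $m^{1-o(1)}$ factors to concentrate at essentially the fastest rate, $m^{-1+o(1)}$.

By Theorem 3(c), a binary monotone model reaches this rate with only
$$L\sim\frac{\ln^3m}{2\ln^42}$$
factors. By Theorem 2, no binary model does so with asymptotically fewer, and every monotone model needs $\Omega(\ln^3m)$.

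## 5 Conclusions

We have measured how far the analysis of linear models in [9] extends to non-decreasing functions of independent factors. Its qualitative conclusion for a fixed number of factors survives. The dependence on that number changes from $1/L$ to $\exp(-\Theta(L^{1/3}))$, and our examples show that this cannot be improved.

Three limitations suggest further work.

- The leading constants are exact only for fair binary factors. For Gaussian factors, the constant in the exponent of the relative variance lies between $0.772$ and $0.987$.
- Corollary 1 does not determine the order of $\ln n_\alpha(L)$ for $1/e\le\alpha\le\sqrt2-1$. Our lower bounds also use convexity, so they do not cover $p<1$.
- Following [4,9], we measured meaningfulness by $DMAX/DMIN$. The proof breaks ties by finding an unusually distant point. It does not show that the nearest neighbour stands out from the median point.

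## Appendix: Derivation details

Let $H(a)=a\ln(1/a)$, with $H(0)=0$. A *line* in direction $l$ is obtained by fixing all coordinates but the $l$-th. For a set $B$, let $B^{(l)}$ be its conditional probability on such a line. Sub-additivity of entropy [5, Theorem 4.10], applied to the indicator of $B$, states that under any product measure
$$H(P[B])\le\sum_l\mathrm E\,H(B^{(l)}).\tag{15}$$

An up-set $A$ meets each line in an upper segment, whose $\mu_\theta$-probability has the form $a_0^{1-\theta}$. Differentiating one coordinate at a time gives a form of the Margulis–Russo formula [12]:
$$\frac{d}{d\theta}\mu_\theta(A)=\frac1{1-\theta}\sum_l\mathrm E_\theta H(A^{(l)}).\tag{16}$$

We may also write $y_l$ as a non-decreasing function of a standard exponential variable $e_l$, independently over $l$. Changing the rate of every $e_l$ to $1-\theta$ produces $\mu_\theta$. At $\theta=0$, the left side of (16) is therefore $\mathrm{Cov}[\mathbf 1_A,\sum_le_l]$. By the Cauchy–Schwarz inequality,
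$$\sum_l\mathrm E\,H(A^{(l)})\le\sqrt L/2.\tag{17}$$

**Proof of Lemma 1.** Denote the value of $\theta$ in the statement by $\theta_0$, and let $\theta$ range over $[0,\theta_0]$. Write $U=\sum_j\nu_j\mathbf 1_{A_j}$ and $T=\{U>h\}$. Put
$$b_j(\theta)=\mu_\theta(A_j\setminus T)=\mu_\theta(A_j)-\mu_\theta(A_j\cap T).$$

On a given line, let $a$ and $t$ be the conditional probabilities of the up-sets $A_j$ and $T$. Those of $A_j\cap T$ and $A_j\setminus T$ are $\min(a,t)$ and $(a-t)_+$. Since $H'\ge-1$ and $t+H(t)\le2\sqrt t$,
$$H(a)-H(\min(a,t))\ge H((a-t)_+)-2\sqrt t\,\mathbf 1_{a>t}.$$
By (16) and (15), therefore,
$$b_j'\ge H(b_j)-2\epsilon_j,\qquad\text{where}\quad \epsilon_j=\sum_l\mathrm E_\theta\Big[2\sqrt{T^{(l)}}\;\mathbf 1\big[A_j^{(l)}>T^{(l)}\big]\Big].$$

On any line, all the sets $A_j$ with $a>t$ contain the highest point outside $T$. Their weights $\nu_j$ thus sum to at most $h$. Jensen's inequality and the monotonicity of $\mu_\theta(T)$ in $\theta$ give
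$$\sum_j\nu_j\epsilon_j\le2hL\sqrt{\mu_{\theta_0}(T)}.\tag{18}$$

Put $k=\ln(1/(Kq))$ and $c_j(\theta)=b_j(0)e^{k\theta}$. Then $e^{k\theta_0}=K$ and $c_j\le Kq$. Wherever $b_j<c_j$ we have $H(b_j)\ge kb_j$, and hence
$$(c_j-b_j)'\le k(c_j-b_j)+2\epsilon_j .$$
Gronwall's inequality gives
$$Kb_j(0)-b_j(\theta_0)\le2K\int_0^{\theta_0}\epsilon_j\,d\theta .$$
Multiply by $\nu_j$ and sum. We have $\sum_j\nu_jb_j(\theta)=\mathrm E_\theta[U\mathbf 1_{U\le h}]\le h$ and $\theta_0\le1/2$, so the lemma follows from (18). ∎

**Proof of Lemma 2.** Put $r=1+\gamma$. For a fair bit, the likelihood ratio is $1\pm(2^\theta-1)$. For a general factor it is a conditional expectation of $(1-\theta)e^{\theta e_l}$, so its $r$-th moment is at most $(1-\theta)^r/(1-r\theta)$. In both cases, expanding at $\theta=0$ and multiplying over the factors gives
$$\ln\mathrm E_\mu\Big[\Big(\frac{d\mu_\theta}{d\mu}\Big)^r\Big]\le(1+o(1))\,r(r-1)\frac{\sigma^2\theta^2L}2 .$$
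Now apply Hölder's inequality in the form $\mu_\theta(T)\le\mu(T)^{1-1/r}\,\mathrm E_\mu[(d\mu_\theta/d\mu)^r]^{1/r}$. ∎

**Proof of Lemma 3.** For each $y$, consider the indices $j$ such that $y\ge y'$ for some $y'\in C_j$. Put $J(y)=0$ if there are none, $J(y)=j$ if $j$ is the only one, and $J(y)=\infty$ if there are several. Then $J=j$ on $C_j$. The sets $\{J=\infty\}$, $\{J\ne0\}$ and $\{J\in\{j,\infty\}\}$ for $1\le j\le k$ are up-sets.

(a) The case $k=1$ is trivial, so let $k\ge2$. Gladkov's inequality [11, Theorem 2.1] states the following. If a discrete cube with a product measure is partitioned into sets $A,B,E_1,\dots,E_k$ such that every $A\cup E_j$ is an up-set, then
$$P[A]\,P[B]\ge\sum_{i<j}P[E_i]\,P[E_j].$$
It applies to the level sets of $J$, because a finitely supported variable is a non-decreasing function of finitely many independent biased bits. Hence
$$\frac{(1-c)^2}4\ge\mu(J=\infty)\,\mu(J=0)\ge\sum_{i<j}\mu(C_i)\mu(C_j)\ge\frac c2\Big(c-\max_j\mu(C_j)\Big),$$
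which rearranges to (a).

(b) Write $\mathcal H$ for Shannon entropy [7] in natural units, and $y_{-l}$ for all coordinates but the $l$-th. Summing (15) over the level sets of $J$ gives
$$\mathcal H(J)\le\sum_l\mathcal H(J\mid y_{-l}).$$
At most one of the labels $1,\dots,k$ occurs on any line. So, given $y_{-l}$, the value of $J$ is determined by the indicators of the two up-sets $\{J=\infty\}$ and $\{J\ne0\}$.

For an up-set $A$, apply (17) to $A$, and also to its complement with the order reversed. This gives $\sum_l\mathcal H(\mathbf 1_A\mid y_{-l})\le\sqrt L$. Therefore $\mathcal H(J)\le2\sqrt L$.

It follows that the labels with $\mu(J=j)\le\sqrt\lambda$ have total probability at most $4\sqrt L/\ln(1/\lambda)$. There are at most $1/\sqrt\lambda$ other labels. Among these, the sets $C_j$ of measure less than $\lambda$ contribute at most $\sqrt\lambda$ in total. ∎
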